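\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\pmol}{$\mathcal{P}$-MOL}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}

\title{Matroid Optimization with a Linear Constraint\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{matroid optimization with a linear constraint} (\pmol), one minimizes or maximizes a nonnegative linear function over the independent sets or the bases of a matroid, subject to one packing or covering constraint. Doron-Arad, Shachnai and Shmerler (2026) gave an efficient polynomial-time approximation scheme (EPTAS) for this class. On $n$ elements it runs in time $n^{O(1)}\cdot(1/\eps^2)^{O(1/\eps)}$.

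Our main result turns this product into a sum whose first term is nearly linear. For a matroid of rank $r$, we give a deterministic $(1\pm\eps)$-approximation for every \pmol\ variant that satisfies the constraint exactly and uses
\[
O(n+r\log^5 r)+2^{O(1/\eps)}\ \text{independence queries and}\quad O(n\log n+r\log^6 r)+2^{O(1/\eps)}\ \text{time}.
\]
Every approximation algorithm needs $\Omega(n)$ queries. The scheme follows from a reduction of any instance to $O(1/\eps^2)$ minors with $O(1/\eps^4)$ elements each, on which any other scheme can also be run. As a by-product, we obtain a multi-criteria EPTAS for matroid bases with any fixed number of budgets.
\end{abstract}

\section{Introduction}

A \emph{matroid} $\M=(E,\mathcal I)$ is a finite set $E$ with a nonempty, downward-closed family $\mathcal I$ of \emph{independent sets}, such that the smaller of two independent sets can always be extended by an element of the larger. The maximal independent sets are its \emph{bases}, and their common size is its \emph{rank}. A linear function can be optimized over a matroid by the greedy algorithm, which sorts the elements and makes one independence test for each.

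One additional linear constraint makes the problem NP-hard. Approximation schemes are known, but they are much slower than the greedy algorithm: they make exponentially many guesses about the optimum, and for each guess they solve a relaxation on the whole ground set. We show that the guessing can be confined to minors whose size depends only on the accuracy.

\subsection{The \pmol\ Class and the Model}

An instance consists of a matroid $\M=(E,\mathcal I)$, \emph{values} $v:E\to\mathbb R_{\ge0}$, \emph{weights} $w:E\to\mathbb R_{\ge0}$ and a threshold $L\ge 0$. Write $v(S)=\sum_{e\in S}v_e$, and likewise for other functions. Following~\cite{DKS24,DSS26}, a triple $\mathcal P=(\mathsf{opt},\mathcal F,\triangleright)$ specifies the problem
\[
\mathsf{opt}\ v(S)\qquad\text{s.t.}\qquad S\in\mathcal F,\quad w(S)\triangleright L.
\]
Here $\mathsf{opt}\in\{\min,\max\}$, the family $\mathcal F$ consists of the independent sets or of the bases, and $\triangleright\in\{\le,\ge\}$. The optimal value is denoted by $\OPT$. Minimization over independent sets with $w(S)\le L$ is trivial. The other seven variants include \textsc{budgeted matroid independent set}, \textsc{knapsack cover with a matroid} and \textsc{constrained minimum spanning tree}.

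Throughout, $n=|E|$, $r$ is the rank, and $0<\eps\le 1/2$. We assume $r\ge2$, since otherwise all solutions can be listed. The matroid is given by an independence oracle. A query, an arithmetic operation and a comparison each take unit time. The notation $\tilde O$ hides powers of $\log(r/\eps)$.

\subsection{Our Contribution}

The main theorem of Doron-Arad, Shachnai and Shmerler~\cite{DSS26} is an EPTAS for all \pmol\ variants, with running time $n^{O(1)}\cdot(1/\eps^2)^{O(1/\eps)}$. In Section~\ref{sec:main} we obtain the same guarantee deterministically in time
\[
O(n\log n+r\log^6r)+2^{O(1/\eps)},
\]
with $O(n+r\log^5r)+2^{O(1/\eps)}$ queries (Theorem~\ref{thm:main}). The time is therefore nearly linear even for $\eps=c/\log n$, where $c$ is a sufficiently large constant. If also $r\le n/\log^5n$, both bounds match those of one greedy run, up to a constant factor. For graphs the time bound holds without an oracle, which gives a near-linear approximation scheme for \textsc{constrained minimum spanning tree}. Table~\ref{tab:results} compares the bounds.

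Neither term of the sum can be dropped. If all elements but one are loops and $v=w\equiv1$, $L=1$, then every nontrivial variant requires finding that element, which takes $\Omega(n)$ queries. The dependence on $1/\eps$ cannot be polynomial~\cite{DKS24}.

The scheme rests on a reduction that does not depend on how the exponential search is done. With $O(n)+\tilde O(r/\eps^3)$ queries we list $O(1/\eps^2)$ minors, each with $O(1/\eps^4)$ elements, one of which contains a near-optimal solution (Theorem~\ref{thm:kernel}). Any scheme for \pmol\ can thus be given near-linear dependence on $n$ (Corollary~\ref{cor:blackbox}). In Section~\ref{sec:multi} we use part of the reduction to obtain an EPTAS for several budgets, each of which may be exceeded by a factor $1+\eps$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Problem}&\textbf{Earlier time}&\textbf{This paper}\\
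\midrule
All \pmol\ variants&$n^{O(1)}\cdot(1/\eps^2)^{O(1/\eps)}$ \cite{DSS26}&$O(n\log n+r\log^6r)+2^{O(1/\eps)}$\\
Spanning tree ($m$ edges, $\nu$ vertices)&$\nu^4\cdot(1/\eps)^{O(1/\eps)}$ \cite{HL04}&$O(m\log m+\nu\log^6\nu)+2^{O(1/\eps)}$\\
Basis with $d$ relaxed budgets&$n^{O(d^{1.5}/\eps)}$, randomized \cite{BN,LS}&$(d/\eps)^{O(d^3/\eps)}\cdot\mathrm{poly}$\\
\bottomrule
\end{tabular}
\caption{Running times. In the last row, poly is a fixed polynomial in the input length.}
\label{tab:results}
\end{table}

\subsection{Techniques}

\paragraph{Representative sets for bases.}
A representative set is a small set that contains the valuable elements of some near-optimal solution. Doron-Arad, Kulik and Shachnai~\cite{DKS23,DKS23b} used such sets for budgeted independent sets. As noted in~\cite{DSS26}, their schemes do not carry over to bases or to covering constraints. In a basis, an element may have no substitute of similar value in any small set fixed in advance.

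We therefore allow two exchanges at a time. A valuable element is first exchanged for a much less valuable one. Another element of low value is then exchanged for a representative. The representatives come from a greedy run in which all weights in one value class are shifted by the same amount. The shift cancels between the two exchanges, so the total weight does not increase.

\paragraph{A few orders serve all guesses.}
Once the valuable elements are fixed, a Lagrangian relaxation completes the solution greedily~\cite{RG96}. The greedy order depends on the fixed elements, and finding it anew for each guess would multiply the two terms of the running time. We show that $O(1/\eps^2)$ orders, computed in advance, are enough. For each order, all but $O(1/\eps^4)$ elements are accepted under every guess or rejected under every guess. We contract the former and delete the latter.

\paragraph{Solving the minors.}
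On each minor we use the method of Hassin and Levin~\cite{HL04}, as generalized in~\cite{DSS26}. With geometric value classes it needs only $2^{O(1/\eps)}$ guesses.

\subsection{Related Work}

\paragraph{One linear constraint.}
Ravi and Goemans~\cite{RG96} gave a PTAS for \textsc{constrained minimum spanning tree}, using Lagrangian relaxation and the adjacency of matroid bases. Hassin and Levin~\cite{HL04} obtained an EPTAS through matroid intersection. EPTASs for budgeted independent sets in one and two matroids appear in~\cite{DKS23,DKS23b}, following the PTAS of~\cite{BBGS11}. The work closest to this paper is~\cite{DSS26}, which covers the whole \pmol\ class.

\paragraph{Preprocessing and parametric methods.}
Kernels for weighted matroid intersection, parameterized by the number of elements in a solution, are given in~\cite{HKKT26}. Our solutions may have linearly many elements. Theorem~\ref{thm:kernel} is a form of approximate Turing kernel~\cite{LPRS17} whose size depends on $\eps$ alone. Shifting the weights of one class is a classical tool for bases with a prescribed number of elements of one color~\cite{GT84}. We find shifts and multipliers by parametric search~\cite{Meg83,Cole87}.

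\paragraph{Multiple budgets.}
With two budgets, it is NP-hard even to find a feasible basis~\cite{GZ10}. Schemes that may exceed each of $d$ budgets by a factor $1+\eps$ are given in~\cite{GRSZ14,BN,LS}. In all of them the exponent of $n$ grows with $1/\eps$.

\section{A Near-Linear EPTAS for the \pmol\ Class}
\label{sec:main}

We first bring all variants to one form. A covering constraint becomes $w(S)\le L$ after negating $w$ and $L$, so from now on these may have any sign. For independent sets, give each element a parallel copy of value and weight zero. The sets of original elements in bases of the new matroid are exactly the independent sets of the old one. This doubles $n$, preserves $r$, and needs at most one old query per new query.

Let $a=v$ for minimization and $a=-v$ for maximization. A basis $B$ is \emph{feasible} if $w(B)\le L$. The problem in \emph{normal form} is to minimize $a(B)$ over the feasible bases, and $\OPT$ is the value $v$ of an optimal basis. We set $\gamma=\eps/200$.

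\subsection{Greedy Bases and Lagrangian Orders}

Let $\cl$ be the closure operator of $\M$. For $X,Z\subseteq E$ and a linear order $\prec$ on $Z$, or on a superset of $Z$, define
\[
G_Z(\prec,X)=\bigl\{e\in Z:\ e\notin\cl\bigl(X\cup\{f\in Z:f\prec e\}\bigr)\bigr\}.
\]
This is the output of the greedy algorithm on $Z$ after contracting $X$, and we use its standard properties. It is computed with at most $|X|+|Z|$ queries and has size $\rank(X\cup Z)-\rank(X)$. Each rejected element is spanned by $X$ and the accepted elements before it. If $X\cap Z=\emptyset$, it is a basis of $(\M/X)|Z$, and it is a minimum basis for every function by which $\prec$ is \emph{sorted}, that is, which is nondecreasing along $\prec$.

\begin{lemma}\label{lem:greedy}
Let $G=G_Z(\prec,X)$.
\begin{enumerate}
\item[(a)] If $X\subseteq X'$, then $G_Z(\prec,X')$ is obtained from $G$ by removing at most $|X'\setminus X|$ elements. For arbitrary $X'$, we have $|G\,\triangle\,G_Z(\prec,X')|\le|X\triangle X'|$.
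\item[(b)] If $T\subseteq Z$, then $G\cap T=G_T(\prec,X\cup(G\setminus T))$.
\item[(c)] If one element $e$ is moved earlier in the order, then $G$ stays the same or becomes $G+e-f$, where $f$ is an element that $e$ has passed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inclusion follows from the definition. By the size formula, the sizes differ by at most $\rank(X')-\rank(X)\le|X'\setminus X|$. For arbitrary $X'$, compare both sets with $G_Z(\prec,X\cup X')$.

(b) An element of $T\setminus G$ is spanned by $X$ and earlier elements of $G$, so it is not in the right-hand side. Thus the right-hand side is contained in $G\cap T$. Its size is $(\rank(X)+|G|)-(\rank(X)+|G\setminus T|)=|G\cap T|$.

(c) The predecessors of an element $f\ne e$ change only if $e$ passes $f$, and then they gain $e$. Hence only $e$ can enter $G$, and only passed elements can leave. The size of $G$ is unchanged.
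\end{proof}

We now follow the order sorted by $a+\lambda w$ as $\lambda$ grows, moving one element at a time. We use Cole's version~\cite{Cole87} of parametric search~\cite{Meg83}, which states the following. Suppose that each comparison among $z$ items is decided by comparing a number, computable in constant time, with one unknown threshold. Then the items can be sorted with $O(\log z)$ comparisons against the threshold and $O(z\log z)$ further time.

\begin{lemma}\label{lem:sweep}
Let $|Z|=z$ and let $a,w:Z\to\mathbb R$ be arbitrary. There is a sequence of orders $\prec_0,\dots,\prec_N$ on $Z$, called the \emph{sweep} for $(a,w)$, with the following properties.
\begin{enumerate}
\item[(a)] Each order is sorted by $a+\lambda w$ for some $\lambda>0$. Moreover, $\prec_0$ is sorted by $a$ and $\prec_N$ by $w$.
\item[(b)] Fix any $X\subseteq E$ and $T\subseteq Z$, and let $G_j=G_T(\prec_j,X)$. Then $G_j=G_{j-1}$, or $G_j=G_{j-1}+e-f$ with $a_e>a_f$ and $w_e<w_f$.
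\item[(c)] Consider a predicate on orders that, once true along the sweep, remains true. The last order where it is false and the first where it is true, when they exist, can be found with $O(\log z)$ evaluations and $O(z\log^2z)$ further time.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the elements arbitrarily. A pair with $a_e>a_f$ and $w_e<w_f$ has the \emph{critical value} $(a_e-a_f)/(w_f-w_e)$. For noncritical $\lambda>0$, sort by $a+\lambda w$ and break ties by index. Only elements with the same pair $(a,w)$ tie, and the order changes only at critical values. Let $\prec_0$ and $\prec_N$ be the orders for very small and very large $\lambda$.

List $Z$ as $e_1,\dots,e_z$ by decreasing $a$, with ties broken by index. For a critical $\lambda$ and $0\le i\le z$, define the order $(\lambda,i)$ as follows. Sort by $a+\lambda w$. Within each group of tied elements, put the members of $\{e_1,\dots,e_i\}$ first, in this order. Put the others after them by increasing $a$, with ties broken by index. Then $(\lambda,0)$ is the order just before $\lambda$, and $(\lambda,z)$ is the order just after it. Listing these orders lexicographically gives a sequence from $\prec_0$ to $\prec_N$ that satisfies~(a).

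From $(\lambda,i-1)$ to $(\lambda,i)$, only $e_i$ moves, and it moves earlier. The elements it passes have the same $a+\lambda w$ and strictly smaller $a$, hence strictly larger $w$. Lemma~\ref{lem:greedy}(c) gives~(b).

For (c), first test $\prec_0$ and $\prec_N$. If the answers differ, let $\lambda^*$ be the least critical value such that the predicate holds at $(\lambda^*,z)$. Evaluating the predicate on the order just after a given $\lambda$ tells whether $\lambda\ge\lambda^*$. The relative position of two elements in $(\lambda^*,0)$ is determined by whether their critical value, if they have one, is below $\lambda^*$. Parametric search therefore finds this order. Then $\lambda^*$ is the least critical value of two neighbors $f\prec e$ in it with $a_f<a_e$ and $w_f>w_e$. A binary search on $i$ completes the task. Each of the $O(\log z)$ evaluations is preceded by one sort.
\end{proof}

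By a \emph{search} we mean an application of Lemma~\ref{lem:sweep}(c) in which each evaluation is one greedy run on $Z$. It takes $O(z\log z)$ queries and $O(z\log^2z)$ time. The next lemma is the rounding argument of Ravi and Goemans~\cite{RG96}.

\begin{lemma}\label{lem:rg}
Let $X\cap Z=\emptyset$, and let $B$ be a feasible basis with $X\subseteq B\subseteq X\cup Z$. Suppose that $v_e\le t$ for all $e\in Z$, where $t\ge0$. Along the sweep for $(a,w)$, some basis $B_j=X\cup G_Z(\prec_j,X)$ is feasible, and the first such basis satisfies $a(B_j)\le a(B)+t$.
\end{lemma}

\begin{proof}
We have $w(B_N)\le w(B)\le L$ and $a(B_0)\le a(B)$. Suppose the first feasible index is $j>0$. For some $\lambda>0$ we have $(a+\lambda w)(B_{j-1})\le(a+\lambda w)(B)$, while $w(B_{j-1})>L\ge w(B)$. Hence $a(B_{j-1})<a(B)$. The single exchange leading to $B_j$ increases $a$ by at most $t$.
\end{proof}

\subsection{Value Rounding and Sparsification}

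This is the only step that works on all $n$ elements.

\begin{lemma}\label{lem:pre}
We can either solve the instance exactly, or compute a set $E'\subseteq E$ containing a feasible basis, values $v':E'\to\mathbb R_{\ge0}$ and a number $V>0$ with the following properties. Here $\OPT'$ is the optimum on $E'$ with values $v'$.
\begin{enumerate}
\item[(a)] $|E'|=O(r\gamma^{-1}\log(r/\gamma))$.
\item[(b)] All values $v'_e$ are at most $V$, and distinct positive values differ by a factor of at least $1+\gamma$.
\item[(c)] $\OPT'\le V\le4\,\OPT$.
\item[(d)] A feasible basis $B\subseteq E'$ with $|v'(B)-\OPT'|\le\eta$ satisfies $|v(B)-\OPT|\le2\eta+2\gamma\,\OPT$.
\end{enumerate}
This takes $O(n+r\log r)$ queries and $O(n\log n+r\log^2r+\gamma^{-1}\log(r/\gamma))$ time, in addition to $O(1+\log\log r)$ searches on sets of the size in (a).
\end{lemma}

\begin{proof}
Compute a basis $G$ of minimum weight. If it is infeasible, so is the instance.

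\emph{A rough estimate.} For minimization, let $\tau$ be the least number such that $\{e:v_e\le\tau\}$ contains a feasible basis. To find it, scan the elements by increasing value in batches of $r$. Maintain a minimum-weight basis of the scanned set, by running the greedy algorithm on the previous basis and the new batch. Stop when the result has size $r$ and weight at most $L$, and use binary search within the last batch. Then delete all elements of value above $r\tau$.

For maximization, let $\tau$ be the largest value of an element that lies in a feasible basis. By Lemma~\ref{lem:greedy}(c), a lightest basis containing a non-loop $e\notin G$ is obtained from $G$ by one exchange. Thus $e\notin G$ lies in a feasible basis if and only if
\[
\{g\in G:\ w_g<w_e-(L-w(G))\}+e
\]
is independent. This takes one query per element. Then delete all elements of value above $\tau$.

In both cases $\tau\le\OPT\le r\tau$, and all optimal bases survive. If $\tau=0$, a lightest remaining basis is optimal. Assume $\tau>0$.

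\emph{Rounding.} Let $v'_e=0$ if $v_e<\gamma\tau/r$. Otherwise round $v_e$ down to a number $(\gamma\tau/r)(1+\gamma)^i$ with integer $i\ge0$. This leaves $O(\gamma^{-1}\log(r/\gamma))$ distinct values, and every remaining basis satisfies
\begin{equation}\label{eq:round}
v'(B)\le v(B)\le(1+\gamma)v'(B)+\gamma\,\OPT.
\end{equation}
From each class of equal value $v'$, keep only a greedy minimum-weight basis of that class. Let $E'$ be the set of kept elements. It satisfies~(a). A discarded element $x$ is spanned by kept elements of its class that are no heavier, so one of them can replace $x$ in any given basis. Hence every basis can be moved into $E'$ without changing its multiset of rounded values or increasing its weight.

It follows from \eqref{eq:round} that $(1-2\gamma)\OPT\le\OPT'\le\OPT$. For minimization, a basis as in (d) has $v(B)\le(1+\gamma)(\OPT+\eta)+\gamma\,\OPT$. For maximization, it has $v(B)\ge(1-2\gamma)\OPT-\eta$. This proves~(d).

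\emph{A constant-factor estimate.} We apply Lemma~\ref{lem:rg} with the values $v'$ and $X=\emptyset$. For maximization, taking $Z=E'$ gives a feasible $B$ with $v'(B)\ge\OPT'-\tau$. Then $V=v'(B)+\tau$ satisfies~(c).

For minimization, let $t_i=2^i\tau$ for $0\le i\le\lceil\log_2r\rceil$. Each set $Z_i=\{e\in E':v'_e\le t_i\}$ contains a feasible basis. Call $i$ \emph{good} if Lemma~\ref{lem:rg} on $Z_i$ returns a basis of rounded value at most $2t_i$. Every $i$ with $t_i\ge\OPT'$ is good, including the last one. By bisection, find a good $i$ such that $i=0$ or $i-1$ is not good, and put $V=2t_i$. Then $\OPT'\le V$. Also $t_i=\tau\le\OPT$ or $t_i/2<\OPT'\le\OPT$, so (c) holds.

Finally, delete the elements with $v'_e>V$. This preserves $\OPT'$ and gives~(b).
\end{proof}

In the next two subsections we work with the rounded instance, and write $E,v,a$ for its ground set, values and objective. Fix an optimal basis $B^*$ of this instance, so that $v(B^*)\le V$. The \emph{error} of a feasible basis $B$ is $a(B)-a(B^*)=|v(B)-v(B^*)|$.

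\subsection{Representative Sets for Bases}

The following lemma does not involve values. We will apply it to a class $H$ of equal value and a set $T$ of elements of much smaller value.

\begin{lemma}\label{lem:exchange}
Let $H,T\subseteq E$ be disjoint, and let $K\ge r-\rank(T)$ be a positive integer. One search finds a set $R_H\subseteq H$ with $|R_H|\le K$ and the following property. Let $B$ be a basis with $|B\setminus T|\le K$, and let $x\in(B\cap H)\setminus R_H$. Then there are $x'\in R_H\setminus B$ and a basis $B'$ with $w(B')\le w(B)$ such that $B'$ is obtained from $B-x+x'$ by at most one exchange of two elements of $T$.
\end{lemma}

\begin{proof}
Let $Z=H\cup T$ and choose $\Omega>\max w-\min w$. Consider the sweep on $Z$ for the pair $(-\mathbf 1_H,\ w+\Omega\mathbf 1_H)$, and let $G_j=G_Z(\prec_j,\emptyset)$. The order $\prec_0$ puts $H$ before $T$. The order $\prec_N$ puts $H$ after $T$, so $|G_N\cap H|\le r-\rank(T)\le K$. At each step, $|G_j\cap H|$ stays the same or drops by one.

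Take the first $j$ with $|G_j\cap H|\le K$, write $\prec$ for $\prec_j$, and put $R_H=G_j\cap H$. If $j>0$, then $|R_H|=K$. By Lemma~\ref{lem:sweep}(a), the order $\prec$ is sorted by $w+\pi\mathbf 1_H$ for some $\pi\in\mathbb R$.

Now let $B$ and $x$ be given. Since $x\notin G_j$, it is spanned by earlier elements of $G_j$. Since $x\notin\cl(B-x)$, one of these elements, say $y$, lies outside $\cl(B-x)$. Thus $B_1=B-x+y$ is a basis. If $y\in H$, then $y\in R_H$ and $w_y\le w_x$, and we take $x'=y$ and $B'=B_1$.

Otherwise $y\in T$ and $w_y\le w_x+\pi$. An element of $T$ precedes an element of $H$, so $j>0$ and $|R_H|=K$. Let $F=B_1\setminus T$. Then $|F|\le K-1$, and Lemma~\ref{lem:greedy}(a) shows that some $x'\in R_H$ belongs to $G_Z(\prec,F)$. In other words,
\[
x'\notin\cl\bigl(F\cup\{f\in Z:f\prec x'\}\bigr).
\]
In particular $x'\notin F$, so $x'$ is in neither $B_1$ nor $B$. The circuit in $B_1+x'$ must therefore contain an element $y'\in B_1\cap T$ with $x'\prec y'$. Then $w_{x'}+\pi\le w_{y'}$, and the basis $B'=B_1+x'-y'$ satisfies
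\[
w(B')-w(B)=(w_y-w_x)+(w_{x'}-w_{y'})\le\pi-\pi=0.\qedhere
\]
\end{proof}

Put
\[
\theta=\gamma^2V\qquad\text{and}\qquad T=\{e\in E:v_e\le\theta\}.
\]

\begin{lemma}\label{lem:rep}
With $O(\gamma^{-1}\log(1/\gamma))$ searches we can find $R\subseteq E\setminus T$ such that $|R|\le6/\gamma^4$ and $R\cup T$ contains a feasible basis of error at most $2\gamma V$.
\end{lemma}

\begin{proof}
For each value $p>\theta$ that occurs, apply Lemma~\ref{lem:exchange} with
\[
H_p=\{e:v_e=p\},\qquad T_p=\{e:v_e\le\gamma p\},\qquad K_p=\Bigl\lceil\frac{2V}{\gamma p}\Bigr\rceil.
\]
This is allowed because $r-\rank(T_p)\le|B^*\setminus T_p|\le V/(\gamma p)$. Let $R$ be the union of the resulting sets. By Lemma~\ref{lem:pre}(b), there are $O(\gamma^{-1}\log(1/\gamma))$ values $p$, and
\[
|R|\le\sum_p\frac{3V}{\gamma p}\le\frac{3V}{\gamma\theta}\cdot\frac{1+\gamma}{\gamma}\le\frac6{\gamma^4}.
\]

Start with $B=B^*$ and treat the values $p$ in decreasing order. While $B$ contains an element $x\in H_p\setminus R$, replace $B$ by the basis $B'$ of Lemma~\ref{lem:exchange}. The lemma applies whenever $v(B)\le2V$, since then $|B\setminus T_p|\le K_p$. Each step preserves feasibility and changes $v(B)$ by at most $\gamma p=\gamma v_{x'}$.

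Apart from $x$ and $x'$, a step affects only elements of value at most $\gamma p<p$. It therefore reduces $|(B\cap H_p)\setminus R|$ and leaves the classes already treated unchanged. Moreover, the set $P$ of all elements inserted so far in the role of $x'$ remains inside $B$. After each step we thus have
\[
|v(B)-v(B^*)|\le\gamma\,v(P)\le\gamma\,v(B).
\]
Hence $v(B)\le V/(1-\gamma)\le2V$, and the next step is again allowed. At the end, $B\subseteq R\cup T$ and its error is at most $2\gamma V$.
\end{proof}

\subsection{Reduction to Small Minors}

The set $T$ may still be large, and it may carry most of the optimal value. We now decide almost all of its elements, in one of a few ways.

\begin{lemma}\label{lem:minors}
With $O(1/\gamma^2)$ searches and greedy runs we can find $O(1/\gamma^2)$ pairs $(C,U)$ of disjoint sets, where $C$ is independent, $C\cup U$ is spanning and $|U|\le12/\gamma^4$. For one of these pairs, some feasible basis $B$ with $C\subseteq B\subseteq C\cup U$ has error at most $18\gamma V$.
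\end{lemma}

\begin{proof}
\emph{Construction.} Let $Z=T\cup\{e\in R:v_e\le\gamma V\}$. Consider the sweep on $Z$ for $(a,w)$ and put $G_j=G_Z(\prec_j,\emptyset)$. The numbers $a(G_j)$ are nondecreasing. For each integer $i$ with $|i|\le5/\gamma^2+1$, select the last index $k$ with $a(G_k)<i\theta$, if there is one. For each selected $k$, output
\[
C_k=G_T(\prec_k,R),\qquad U_k=R\cup\bigl(G_T(\prec_k,\emptyset)\setminus C_k\bigr).
\]
Lemma~\ref{lem:greedy}(a) gives $|U_k|\le2|R|$ and
\begin{equation}\label{eq:sandwich}
C_k\ \subseteq\ F\cup G_T(\prec_k,F)\ \subseteq\ C_k\cup U_k\qquad\text{for every }F\subseteq R.
\end{equation}
The set $C_k$ is independent. The set $C_k\cup U_k$ spans $R\cup T$, which contains a basis.

\emph{A solution on the sweep.} Let $B_0$ be the basis from Lemma~\ref{lem:rep}, and let $X=B_0\setminus Z$. Each element of $X$ has value above $\gamma V$, so $|X|\le2/\gamma$. By Lemma~\ref{lem:rg}, for some $j$ the basis
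\[
B_1=X\cup G_Z(\prec_j,X)
\]
is feasible and has error at most $3\gamma V$. In particular $v(B_1)\le3V$. By Lemma~\ref{lem:greedy}(a), $G_j$ consists of $G_Z(\prec_j,X)$ and at most $|X|$ further elements, each of value at most $\gamma V$. Thus $v(G_j)\le5V$. Taking the least $i$ with $a(G_j)<i\theta$, we find a selected index $k\ge j$ with
\begin{equation}\label{eq:close}
0\le a(G_k)-a(G_j)<\theta.
\end{equation}

\emph{Passing to the selected order.} Let $F=B_1\setminus T\subseteq R$. By Lemma~\ref{lem:greedy}(b), $B_1=F\cup G_T(\prec_j,F)$. Define
\[
B=F\cup G_T(\prec_k,F).
\]
This is a basis, and it lies between $C_k$ and $C_k\cup U_k$ by~\eqref{eq:sandwich}. Since $k\ge j$, Lemma~\ref{lem:sweep}(b) gives $w(B)\le w(B_1)\le L$. It remains to show that $|v(B)-v(B_1)|\le15\gamma V$.

Consider the exchanges that lead from $G_j$ to $G_k$. Each strictly increases $a$, and by~\eqref{eq:close} the increases sum to less than $\theta$. If an exchange involves an element outside $T$, its two values are distinct and the larger exceeds $\theta$. By Lemma~\ref{lem:pre}(b), it increases $a$ by at least $\theta\gamma/(1+\gamma)\ge\theta\gamma/2$. So there are at most $2/\gamma$ such exchanges. Each of them changes the value of the part in $T$ by at most $\theta$, and all other exchanges together change it by less than $\theta$. With $F_j=G_j\setminus T$ and $F_k=G_k\setminus T$, we obtain
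\begin{equation}\label{eq:drift}
|F_j\triangle F_k|\le4/\gamma,\qquad |v(G_j\cap T)-v(G_k\cap T)|\le\theta+2\theta/\gamma\le3\theta/\gamma.
\end{equation}

The set $F$ arises from $F_j$ by adding $X$ and removing at most $|X|$ elements. Hence $|F\triangle F_j|\le4/\gamma$ and $|F\triangle F_k|\le8/\gamma$. By Lemma~\ref{lem:greedy}(b), $G_j\cap T=G_T(\prec_j,F_j)$ and $G_k\cap T=G_T(\prec_k,F_k)$. Since values in $T$ are at most $\theta$, Lemma~\ref{lem:greedy}(a) yields
\[
|v(B_1\cap T)-v(G_j\cap T)|\le4\theta/\gamma,\qquad |v(B\cap T)-v(G_k\cap T)|\le8\theta/\gamma.
\]
The bases $B$ and $B_1$ agree outside $T$. Together with~\eqref{eq:drift}, this gives $|v(B)-v(B_1)|\le15\theta/\gamma=15\gamma V$.
\end{proof}

\subsection{Configuration Vectors on a Small Minor}

The method of this subsection is that of~\cite{HL04,DSS26}, and the passage to adjacent solutions follows~\cite{BBGS11}. We include a proof for our geometric classes. It uses three standard facts~\cite{Sch03}. Weighted matroid intersection is solvable in strongly polynomial time. The convex hull of the common bases of two matroids is the intersection of their base polytopes. At any point of a base polytope, the tight rank constraints are linearly spanned by those of a chain of tight sets.

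\begin{lemma}\label{lem:small}
Consider an instance in normal form with $s$ elements and a number $W>0$. Suppose that all values are at most $W$ and that distinct positive values differ by a factor of at least $1+\gamma$. In time $2^{O(1/\gamma)}s^{O(1)}$ we can compute a list of feasible bases such that, for every feasible basis $B$ with $v(B)\le W$, some listed basis $A'$ has $a(A')\le a(B)+2\gamma W$.
\end{lemma}

\begin{proof}
Let $p_1<p_2<\cdots$ be the values above $\gamma W$. Each $p_i$ defines a class, and the remaining elements form the \emph{small} class. A \emph{configuration} is a vector of nonnegative integers $k_i$ with $\sum_ik_ip_i\le W$. Put $x_i=p_i/(\gamma W)\ge1+(i-1)\gamma$. A configuration satisfies $\exp(1/\gamma-\sum_ik_ix_i)\ge1$. Summing over all nonnegative integer vectors bounds the number of configurations by
\[
e^{1/\gamma}\prod_i(1-e^{-x_i})^{-1}\le\exp\Bigl(\frac1\gamma+2\sum_ie^{-x_i}\Bigr)\le e^{3/\gamma}.
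\]

For each configuration, let $\mathcal B$ be the family of bases with exactly $k_i$ elements of value $p_i$ for all $i$. These are the common bases of the matroid and a partition matroid on the classes. Skip the configuration if $\mathcal B$ has no feasible member.

Define $b$ to be zero outside the small class. On the small class, let $b$ be $a$ rounded toward zero to a multiple of $\gamma W/s$. Then $a-b$ varies by at most $\gamma W$ on $\mathcal B$, and $b$ takes at most $s^2+1$ values there. We can therefore compute the lower convex hull of $\{(b(A),w(A)):A\in\mathcal B\}$ with $O(s^2)$ weighted intersections: start from its two ends, optimize in the direction normal to a chord, and recurse whenever a point below the chord is found.

If the leftmost vertex is feasible, list its basis as $A'$. It minimizes $b$, so the claimed bound holds for all $B\in\mathcal B$. Otherwise, some edge of the hull joins an infeasible $A$ to a feasible $A'$, and both minimize $b+\lambda w$ over $\mathcal B$ for the same $\lambda>0$.

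Suppose that a third minimizer $A''$ satisfies $A\cap A'\subseteq A''\subseteq A\cup A'$. We can find one with $O(s^2)$ weighted intersections, by forcing one element of $A\setminus A'$ and one of $A'\setminus A$ into the solution. Replace $A$ by $A''$ if $A''$ is infeasible, and replace $A'$ by $A''$ otherwise. This decreases $|A\triangle A'|$. When no third minimizer exists, list $A'$.

We claim that $A$ and $A'$ now differ by at most one exchange in each class. Contract $A\cap A'$ and restrict to $D=A\triangle A'$. Let $|D|=2h$, and let $c$ classes meet $D$. The optimal face of the common base polytope is a segment with midpoint $(1/2,\dots,1/2)$. The constraints tight at this point thus have rank $2h-1$. Tight sets of the matroid have even size, so a chain of nonempty tight sets has at most $h$ members. The class equations have rank $c$, and both systems span the all-ones vector. Hence $2h-1\le h+c-1$, that is, $c\ge h$. Each of the $c$ classes meets both $A\setminus A'$ and $A'\setminus A$, which proves the claim.

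It follows that $b(A')\le b(A)+\gamma W$. For a feasible $B\in\mathcal B$ we have $w(A)>w(B)$, and so $b(A)<b(B)$ by the optimality of $A$. Therefore $a(A')\le a(B)+2\gamma W$. Every basis with $v(B)\le W$ belongs to the family of some configuration.
\end{proof}

\subsection{Deriving the EPTAS}

We return to the original values and first record the reduction.

\begin{theorem}\label{thm:kernel}
Given a feasible instance in normal form, a deterministic algorithm with $O(n)+\tilde O(r/\eps^3)$ queries and $O(n\log n)+\tilde O(r/\eps^3)$ time outputs $O(1/\eps^2)$ minors $(\M/C)|U$, where $C$ is independent, $C\cup U$ is spanning and $|U|=O(1/\eps^4)$. One of these minors has a basis $A$ such that $C\cup A$ is feasible and $|v(C\cup A)-\OPT|\le\eps\,\OPT$.
\end{theorem}

\begin{proof}
If Lemma~\ref{lem:pre} finds an optimal basis, output it as $C$, with $U=\emptyset$. Otherwise apply Lemmas~\ref{lem:rep} and~\ref{lem:minors}. The error in the rounded instance is at most $18\gamma V\le72\gamma\,\OPT$. By Lemma~\ref{lem:pre}(d), the error in the original instance is at most $146\gamma\,\OPT\le\eps\,\OPT$.

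Let $\ell=\log_2(r/\eps)$. There are $O(\eps^{-2}+\log\ell)$ searches, each on $O(r\ell/\eps)$ elements. With
\begin{equation}\label{eq:Q}
Q=(\eps^{-2}+\log\ell)\cdot r\ell^2/\eps,
\end{equation}
the total is $O(n+Q)$ queries and $O(n\log n+Q\ell)$ time.
\end{proof}

\begin{algorithm}[ht]
\caption{Near-linear EPTAS for \pmol}
\label{alg:main}
\begin{algorithmic}[1]
\State Bring the instance to normal form and set $\gamma=\eps/200$.
\State Compute $E',v',V$ by Lemma~\ref{lem:pre}. Stop if this solves the instance.
\State Compute the representative set $R$ by Lemma~\ref{lem:rep}.
\For{each pair $(C,U)$ given by Lemma~\ref{lem:minors}}
\State Apply Lemma~\ref{lem:small} to $(\M/C)|U$, with values $v'$, threshold $L-w(C)$ and $W=2V$.
\State For each listed basis $A'$, record the candidate $C\cup A'$.
\EndFor
\State \Return the best candidate with respect to $v'$, without its parallel copies.
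\end{algorithmic}
\end{algorithm}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every \pmol\ variant, Algorithm~\ref{alg:main} reports correctly that the instance is infeasible, or returns a feasible solution $S$ with
\[
v(S)\le(1+\eps)\OPT\ \text{ for minimization},\qquad v(S)\ge(1-\eps)\OPT\ \text{ for maximization}.
\]
It is deterministic, makes $O(n+r\log^5r)+2^{O(1/\eps)}$ independence queries, and runs in time $O(n\log n+r\log^6r)+2^{O(1/\eps)}$.
\end{theorem}

\begin{proof}
Every candidate is a feasible basis. The basis $B$ of Lemma~\ref{lem:minors} has $v'(B\setminus C)\le V+18\gamma V\le W$. By Lemma~\ref{lem:small}, some candidate has error at most $18\gamma V+2\gamma W=22\gamma V\le88\gamma\,\OPT$ in the rounded instance. By Lemma~\ref{lem:pre}(d), the output differs from $\OPT$ by at most $178\gamma\,\OPT\le\eps\,\OPT$.

A query to a minor is one query to $\M$. The sums $v'(C)$ and $w(C)$ are computed once per minor, and only the best candidate is written out in full. Solving all minors thus takes $2^{O(1/\eps)}$ time and queries.

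It remains to bound $Q$ from~\eqref{eq:Q}. If $1/\eps\le\log_2r$, then $\ell=O(\log r)$, so $Q=O(r\log^5r)$ and $Q\ell=O(r\log^6r)$. Otherwise $r<2^{1/\eps}$, and $Q\ell=2^{O(1/\eps)}$.
\end{proof}

\begin{corollary}\label{cor:tree}
On a connected graph with $m$ edges and $\nu$ vertices, \textnormal{\textsc{constrained minimum spanning tree}} has a deterministic $(1+\eps)$-approximation that respects the budget and runs in time $O(m\log m+\nu\log^6\nu)+2^{O(1/\eps)}$.
\end{corollary}

\begin{proof}
For minimization, all queries outside the minors occur in greedy runs. These are runs of Kruskal's algorithm, and their union--find operations fit within the stated time. For each pair $(C,U)$ we contract $C$ once. The remaining queries then concern a graph with $O(1/\eps^4)$ edges.
\end{proof}

\begin{corollary}\label{cor:blackbox}
Suppose that instances in normal form with at most $s$ elements can be $(1\pm\eps)$-approximated in time $t(s,\eps)$. Then every \pmol\ variant can be $(1\pm\eps)$-approximated in time
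\[
O(n\log n)+\tilde O(r/\eps^3)+O(1/\eps^2)\cdot t\bigl(O(1/\eps^4),\eps/3\bigr).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:kernel} and then the given scheme on every feasible minor, both with accuracy $\eps/3$. Adding the constant $v(C)\ge0$ does not worsen an approximation ratio. Finally, $(1+\eps/3)^2\le1+\eps$ and $(1-\eps/3)^2\ge1-\eps$.
\end{proof}

\section{An EPTAS for Multiple Budgets}
\label{sec:multi}

Lemma~\ref{lem:exchange} applies equally to classes defined by several value functions. We combine it with the rounding of LP vertices used in~\cite{GZ10,GRSZ14}.

\begin{theorem}\label{thm:multi}
Consider a matroid with rational weights $w$, nonnegative rational functions $v^1,\dots,v^d$ and positive budgets $L_1,\dots,L_d$. Suppose that some basis meets all budgets, and let $B^*$ be a lightest such basis. A deterministic algorithm finds a basis $B$ with
\[
w(B)\le w(B^*)\qquad\text{and}\qquad v^i(B)\le(1+\eps)L_i\quad(i=1,\dots,d).
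\]
Its running time is $(d/\eps)^{O(d^3/\eps)}$ times a fixed polynomial in the input length.
\end{theorem}

\begin{proof}
Scale so that all $L_i=1$, write $\|e\|=\max_iv^i_e$, and delete the elements with $\|e\|>1$. Then $\sum_{e\in B^*}\|e\|\le d$. Set
\[
\delta=\eps/3,\qquad k=d^2/\delta,\qquad\theta=\delta/k,\qquad T=\{e:\|e\|\le\theta\},\qquad K=\lceil d/\theta\rceil.
\]
Call $e$ \emph{large} if $\|e\|>\delta/d$. Large elements are not in $T$. The basis $B^*$ has at most $k$ large elements, and $r-\rank(T)\le|B^*\setminus T|\le K$.

Group the large elements by the vector $(\lfloor v^i_e/\theta\rfloor)_{i\le d}$, apply Lemma~\ref{lem:exchange} to each group, and let $R$ be the union of the results. Then $|R|\le K(1+1/\theta)^d=(d/\eps)^{O(d)}$. Starting from $B^*$, replace the large elements outside $R$ one at a time. A replacement preserves the number of large elements and the number of elements outside $T$. It does not increase $w$, and it increases each $v^i$ by at most $2\theta$. We end with a basis of weight at most $w(B^*)$, with all $v^i\le1+2\delta$, whose large elements form a set $X\subseteq R$ of size at most $k$.

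Let $Z$ be the set of elements that are not large. Try all independent $X\subseteq R$ with $|X|\le k$ and $X\cup Z$ spanning. There are $(d/\eps)^{O(d^3/\eps)}$ choices. For each, minimize $w$ over the base polytope of $(\M/X)|Z$ subject to $v^i(x)\le1+2\delta-v^i(X)$ for all $i$. If this LP is feasible, we can find an optimal vertex $x$ and write it as a convex combination of bases in polynomial time~\cite{Sch03}. Let $A$ be the lightest of these bases, so that $w(A)\le w(x)$.

The smallest face of the base polytope containing $x$ has dimension at most $d$, and it contains $A$. This face is itself a matroid base polytope. A shortest exchange sequence between two of its vertices uses disjoint pairs of elements, and so gives linearly independent directions in the face. It therefore has at most $d$ steps. Each step changes $v^i$ by at most $\delta/d$, so $v^i(A)\le v^i(x)+\delta$. Hence $v^i(X\cup A)\le1+3\delta=1+\eps$. For the set $X$ constructed above, also $w(X\cup A)\le w(B^*)$. We return the lightest basis $X\cup A$ found.
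\end{proof}

\section{Discussion}

For every fixed $\eps$, Theorem~\ref{thm:main} determines the query complexity of \pmol\ up to a polylogarithmic factor, and up to a constant factor when $r\le n/\log^5n$. We do not know whether $O(n)$ queries suffice for every rank. We also make no claim that the term $2^{O(1/\eps)}$ is optimal. By Corollary~\ref{cor:blackbox}, the dependence on $\eps$ can be studied on instances with $O(1/\eps^4)$ elements, at no cost to the near-linear dependence on $n$.

Two further questions are whether the minors can be made smaller, and whether Theorem~\ref{thm:multi} has a near-linear version. Lemma~\ref{lem:minors} relies on the monotonicity of the value along the sweep, which has no direct counterpart for several budgets.

\end{document}
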